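# Simulating Safe Data Collection by Randomized Response: Nearly Tight Bounds for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalization-based data collection, respondents inspect the reports already collected and then submit coarse versions of their own records. Privacy requires only that no respondent be linked to any record with probability above a threshold. We determine how much more this allows than local differential privacy (LDP). In our model, $n$ records are drawn independently from an unknown population in which no record has probability above $1/k$. The whole record is sensitive, each respondent reports once, and the adversary knows the population and the sender of each report. Let $B_r=k(n/k)^{1-2^{1-r}}$. We show that every $r$-round protocol that protects all respondents with probability $1-n^{-9}$, on every such population, can be simulated by an $r$-round $\varepsilon$-LDP protocol with $(nB_r+rB_r^2)/\varepsilon^2$ respondents, up to factors polylogarithmic in $n$ and the number of possible reports. Here $1/n\le\varepsilon\le1$. For $\ln^6 n\le k\le n$ and every $r$, we give a generalization protocol for which this bound is optimal up to polylogarithmic factors. When $k$ is polylogarithmic, the exponent of $n$ is thus $2-2^{1-r}$ for fixed $r$, and $3$ for fully sequential collection. A polynomial simulation with small constant error exists even when protection may fail with small constant probability.

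## 1 Introduction

Suppose that an analyst runs an on-line survey of complete medication histories. She could use randomized response [2], which needs no knowledge of the population but adds a great deal of noise. She could instead ask each respondent for a set of histories that contains the true one, and promise that nobody will be able to name any respondent's history with high confidence. The second plan looks far more economical. If histories have a thousand bits of entropy, it seems that a respondent could disclose all but a few of those bits and remain hidden.

The difficulty is that the analyst does not know the population. A set that looks large may contain only one plausible history, and an informed adversary will pick it out. Zhang and Zhang [1] call this a *distribution attack*. They proposed that a server show each respondent the reports collected so far, so that she can judge how much to reveal. In their experiments, this balanced privacy and utility better than perturbation did.

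Their proposal raises a basic question. Over all mining tasks and all ways of using earlier reports, how much can such a protocol gain over randomized response? In particular, can it match a trusted publisher who sees the original data?

### 1.1 Our Contributions

We answer these questions in the model of Section 2. Records are independent and wholly sensitive, and reports can be attributed to their senders. A protocol is *safe* if it protects all respondents, except with probability $\delta$, on every population in which no record has probability above $1/k$.

1. We show that, for $\delta\le n^{-9}$, a report in round $j$ of a safe protocol raises the probability of its sender's record by a factor of at most $O(B_j)$, with high probability. Here $B_1=k$ and $B_{j+1}=\sqrt{nB_j}$. So a report carries at most $\log_2 n+O(1)$ bits about its sender, however much entropy the population has.
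2. We use this to simulate the entire transcript by randomized response, with no extra rounds and with $\tilde O((nB_r+rB_r^2)/\varepsilon^2)$ respondents.
3. For $k\ge\ln^6 n$ and every $r$, we give a task that a safe generalization protocol solves with $n$ respondents in $r$ rounds. Every LDP protocol in which each respondent reports once needs $\tilde\Omega((nB_r+rB_r^2)/\varepsilon^2)$ respondents for it, however many rounds it uses.
4. We give a polynomial simulation with error $O(\delta)$ for constant $\delta$. As a consequence, safe collection can need exponentially more records than safe publishing.

### 1.2 Related Work

Our privacy requirement is the threshold of [1], applied to the exact posterior of an adversary who knows the population and the protocol. Such knowledge was considered for centralized publishing in [3, 4]. Wang and Ding [5] study estimation from truthful set-valued reports. These papers do not compare their notions with LDP over all tasks.

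LDP is known to limit an adversary's posterior [6, 7]. Conversely, bounding the *ratio* of posterior to prior for *all* priors forces the channel itself to be LDP; see [8] and the references there. That paper designs less restrictive channels from samples of the population. In our model, the population must be learned from the protected reports themselves. Our channels may also be deterministic, and hence LDP for no finite parameter. Transformations that start from an approximately private protocol [9] therefore do not apply. Kasiviswanathan et al. [10] characterize LDP by statistical queries and use parity to separate it from central differential privacy. Our simulation extends their separation to a much weaker privacy requirement.

Several of our tools are borrowed. Replacing a population by about $n^2/\delta$ sampled records is a standard device, recently used for reconstruction attacks by Levi and Dagan [11]. Our sampler combines bitwise randomized response [2, 12] and private heavy hitters [13] with a Poisson representation of a channel in the spirit of Li and El Gamal [14]. Lemma 5 is a known type of bound [10, 15], which we prove for completeness. Pointer chasing was used for LDP lower bounds by Joseph, Mao and Roth [16]. One step of Lemma 6 adapts the principle that stable algorithms cannot overfit [17].

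### 1.3 Road Map

Section 2 defines safe protocols and the simulation problem. Section 3 states the results and proves the upper bounds. Section 4 constructs the generalization protocols and proves the lower bounds. Section 5 concludes.

## 2 Simulation Problem

Records belong to a finite set $\mathcal X$ and may have many attributes. A *population* is a distribution $P$ on $\mathcal X$. It is *$k$-diverse* if $P(x)\le1/k$ for all $x$. There are $n$ respondents, whose records $X_1,\dots,X_n$ are drawn independently from $P$. We assume $2\le k\le n$, since respondents who reveal nothing can always be added.

A *channel* $K$ maps a record $x$ to one of finitely many reports $y$ with probability $K(y|x)$. We write $KP(y)=\sum_xP(x)K(y|x)$.

An *$r$-round protocol*, $1\le r\le n$, divides the respondents in advance into $r$ groups, some possibly empty, and numbers them group by group. In round $j$, each respondent $i$ of group $j$ publishes a report $Y_i\sim K_i(\cdot|X_i)$. The channel $K_i$ is determined by public coins and the reports of earlier rounds. The *transcript* consists of the coins and all reports. The one-at-a-time collection of [1] corresponds to $r=n$.

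Let $Z$ be the smaller of $|\mathcal X|$ and the largest number of reports of any channel in the protocol. Every channel then satisfies $\sum_y\max_xK(y|x)\le Z$.

We single out two kinds of protocols. In a *generalization protocol*, each respondent is given a partition of $\mathcal X$ and reports the cell that contains her record. In an *$\varepsilon$-LDP protocol*, every channel satisfies $K(y|x)\le e^\varepsilon K(y|x')$ for all $x,x',y$.

### 2.1 Linking Probability

Given the coins, records and reports have joint probability $\prod_iP(x_i)K_i(y_i|x_i)$. The transcript determines every $K_i$. Hence
$$\Pr[X_i=x\mid\text{transcript}]=\frac{P(x)K_i(Y_i|x)}{K_iP(Y_i)}.\tag{1}$$
In a generalization protocol, this is $P(x)/P(\text{cell})$ for each $x$ in the reported cell.

**Definition 1.** *Let $0<\tau<1$. A respondent is* exposed *if (1) exceeds $1-\tau$ for some $x$. A protocol is* $(\tau,\delta)$-safe *if, for every $k$-diverse population, the probability that some respondent is exposed is at most $\delta$.*

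*Example 1.* Split a million records at random into 1000 cells. If $P$ is uniform, linking probabilities are about $0.001$. Now give one record probability $0.01$ and keep the rest uniform. Its holders are linked to it with probability about $0.91$. Both populations are 100-diverse, so a protocol with $k=100$ and $\tau=1/2$ must rule out the second before it uses such partitions.

This model is not identical to that of [1]. We use the exact posterior in place of an estimate. We let the adversary attribute reports, as he can by reading the collected data before and after a submission. We also omit quasi-identifiers, which amounts to considering respondents who share one quasi-identifier value.

### 2.2 Problem Statement

A protocol $S$ *simulates* a protocol $\Pi$ with error $\gamma$ if, for every $k$-diverse $P$, the output of $S$ is within total variation distance $\gamma$ of the transcript of $\Pi$. The simulator draws its own respondents from $P$ and does not know $P$.

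A *task* is a family of $k$-diverse populations, each with a set of correct answers. A simulator solves every task that $\Pi$ solves, losing at most $\gamma$ in success probability. Our problem is to find how many respondents an $\varepsilon$-LDP simulator of a safe protocol needs.

Throughout, $1/n\le\varepsilon\le1$, hidden constants depend only on $\tau$, and
$$B_j=k\,(n/k)^{1-2^{1-j}},\qquad\text{so that}\quad k=B_1\le B_2\le\dots\le n\quad\text{and}\quad B_{j+1}^2=nB_j.$$

## 3 Analysis and Solution

### 3.1 Theoretical Results

**Theorem 1.** *Every $(\tau,\delta)$-safe $r$-round protocol with $n$ respondents can be simulated by an $r$-round $\varepsilon$-LDP protocol with*
$$O\!\left(\frac{nB+rB^2}{\varepsilon^2}\,\ln^5(nZ)\right)$$
*respondents, where*

- *(a) $B=B_r$ and the error is $O(1/n)$, if $\delta\le n^{-9}$;*
- *(b) $B=k$ and the error is $O(1/n)$, if $\delta=0$;*
- *(c) $B=n^2/\delta$ and the error is $O(\delta)$, if $1/n\le\delta\le1$.*

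**Theorem 2.** *Let $n$ be sufficiently large, $\ln^6n\le k\le n$ and $1\le r\le n$. There is a task with the following properties.*

- *(a) A $(\tau,n^{-9})$-safe $r$-round generalization protocol with $n$ respondents and $Z\le n$ solves it with probability at least $1-1/n$.*
- *(b) Every $\varepsilon$-LDP protocol that solves it with probability at least $1/2$, in any number of rounds, has*
$$\Omega\!\left(\frac{nB_r+rB_r^2}{\varepsilon^2\ln^{13}n}\right)$$
*respondents.*

For $r\le2\ln n$, the task is to learn a parity from records of $O(\log n)$ bits. For larger $r$, it is a search problem on records with a very large number of attributes. Substituting the value of $B_r$ gives the following.

**Corollary 1.** *Let $\varepsilon$ be constant, $\delta=n^{-9}$, $\ln^6n\le k\le\ln^{O(1)}n$, and consider safe protocols with $Z\le n^{O(1)}$. Up to polylogarithmic factors, the worst-case number of respondents needed to simulate them with a small constant error is as follows.*

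| Rounds $r$ | $1$ | $2$ | $3$ | fixed $r$ | $r\ge1+\log_2\log_2n$ | $n$ |
|---|---|---|---|---|---|---|
| LDP respondents | $n$ | $n^{3/2}$ | $n^{7/4}$ | $n^{2-2^{1-r}}$ | $rn^2$ | $n^3$ |

We prove Theorem 1 in two steps. We first show that safe reports are not very informative. We then show how to sample such reports privately.

### 3.2 Bound the Information in a Report

Call respondent $i$ *$m$-conspicuous* if $K_i(Y_i|X_i)>m\,K_iP(Y_i)$. Let $\beta(m)$ be the probability that some respondent is $m$-conspicuous.

A conspicuous respondent need not be exposed under $P$. However, she would be exposed under a nearby population that the protocol cannot rule out.

**Lemma 1.** *Let $m_j=8B_j/\tau^2$. Run a $(\tau,\delta)$-safe $r$-round protocol on a $k$-diverse population. If $\delta\le n^{-9}$, then with probability $1-O(1/n)$ no respondent of any round $j$ is $m_j$-conspicuous. In particular, $\beta(m_r)=O(1/n)$. If $\delta=0$, then $\beta(m_1)=0$.*

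*Proof.* Fix a record $x$. For a respondent $i$ in round $j$, put $m(i)=m_j$ and
$$b_i(x)=\sum_{y:\;K_i(y|x)>m(i)K_iP(y)}K_i(y|x).$$
We show that $\mathbb E\,b_i(x)=O(n^{-2})$. This suffices, because $X_i$ is independent of $K_i$, so $i$ is $m(i)$-conspicuous with probability $\sum_xP(x)\,\mathbb E\,b_i(x)$.

If $P(x)>1/(2k)$, then $K(y|x)\le2k\,KP(y)$ for every channel, and $b_i(x)=0$. So assume $P(x)\le1/(2k)$. Put $\xi=n^{-2}$. Let $A_j$ be the event that $j$ is the first round containing a respondent with $b_i(x)>\xi$. This event is determined by the coins and the reports before round $j$.

Let $\eta=1/(\tau m_j)=\tau/(8B_j)$ and $P'=(1-\eta)P+\eta\mathbf 1_x$. The population $P'$ is $k$-diverse. Under $P'$, a report $y$ with $K(y|x)>m_jKP(y)$ links its sender to $x$ with probability at least
$$\frac{\eta K(y|x)}{\eta K(y|x)+KP(y)}>\frac{\eta m_j}{\eta m_j+1}=\frac1{1+\tau}>1-\tau.$$
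On $A_j$, consider the first respondent of round $j$ with $b_i(x)>\xi$. Under $P'$, she holds $x$ and sends such a report with probability at least $\eta\xi$. Safety gives
$$\Pr\nolimits_{P'}[A_j]\le\delta/(\eta\xi).\tag{2}$$

We transfer this bound to $P$, under which all remaining expectations are taken. Let $R_i=K_i(Y_i|x)/K_iP(Y_i)$. The likelihood ratio of the reports before round $j$ is
$$Q=\prod_{i\text{ before round }j}\bigl(1+\eta(R_i-1)\bigr),$$
so $\mathbb E[\mathbf 1_{A_j}Q]\le\Pr_{P'}[A_j]$.

For $i$ before round $j$, put $\tilde R_i=R_i\mathbf 1\{R_i\le m(i)\}$. Given the past, $\tilde R_i$ has mean $1-b_i(x)$, and $\mathbb E(\tilde R_i-1)^2\le m(i)+1\le2m_{j-1}$. We have $R_i\ge\tilde R_i$, and $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$. Therefore
$$\mathbb E\left[\frac1{1+\eta(R_i-1)}\,\Big|\,\text{past}\right]\le1+\eta b_i(x)+4\eta^2m_{j-1}.$$
On $A_j$, all these respondents have $b_i(x)\le\xi$. Multiply each factor of $1/Q$ by $\mathbf 1\{b_i(x)\le\xi\}$, which is determined by the past, and condition successively. This yields
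$$\mathbb E[\mathbf 1_{A_j}/Q]\le\exp(n\eta\xi+4n\eta^2m_{j-1})\le e,$$
because $4n\eta^2m_{j-1}=nB_{j-1}/(2B_j^2)=1/2$. For $j=1$ we have $Q=1$, and the bound $e$ is trivial.

By Cauchy–Schwarz and (2),
$$\Pr[A_j]^2\le\mathbb E[\mathbf 1_{A_j}Q]\;\mathbb E[\mathbf 1_{A_j}/Q]\le e\delta/(\eta\xi)=O(n^{-6}).$$
Thus $\mathbb E\,b_i(x)\le\xi+\sum_j\Pr[A_j]=O(n^{-2})$.

If $\delta=0$, use $m_1$ in every round and any $\xi>0$. Then (2) gives $\Pr_{P'}[A_j]=0$. Since $Q>0$, also $\Pr[A_j]=0$. Letting $\xi\to0$ proves the last claim. ∎

**Lemma 2.** *If $1/n\le\delta\le1$, a $(\tau,\delta)$-safe protocol has $\beta(m)\le12\delta$ on every $k$-diverse population, where $m=8n^2/(\tau\delta)$.*

*Proof.* Call $x$ *light* if $P(x)\le1/(2k)$. Only holders of light records can be $m$-conspicuous. Let $w$ be the total probability of the light records. If $w<\delta/n^2$, then $\beta(m)\le nw\le\delta$. Otherwise put $t=\lceil wn^2/\delta\rceil$ and $\eta=w/t$, so that $\delta/(2n^2)\le\eta\le\delta/n^2$.

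Draw $W_1,\dots,W_t$ independently from $P$ conditioned on being light. Let $P'$ agree with $P$ on the records that are not light, and place mass $\eta$ at each $W_l$. For light $x$, $P'(x)$ has mean $P(x)$ and variance at most $\eta P(x)$. By Chebyshev's inequality, $P'$ fails to be $k$-diverse with probability at most $4k^2\eta\le4\delta$. So a run on the random population $P'$ exposes someone with probability at most $5\delta$.

In that run, each light respondent picks a uniform index $l$ and holds $W_l$. Some index is picked twice with probability at most $n^2t\eta^2\le\delta$. Modify the run by giving a fresh light record to any respondent whose index is already taken. The records of the modified run are independent with law $P$.

For $j\ne i$, given $K_i$ and $X_j$, the report $Y_i$ has law $K_iP$. Hence $\mathbb E[K_i(Y_i|X_j)/K_iP(Y_i)]\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
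$$\eta\sum_{j\ne i}K_i(Y_i|X_j)\le K_iP(Y_i)\quad\text{for all }i.\tag{3}$$

With probability at least $\beta(m)-2\delta$, no index repeats, (3) holds, and there is a first $m$-conspicuous respondent $i$. Condition on such a run and its indices. The unpicked $W_l$ are still independent light records. So their contribution to $K_iP'(Y_i)$ has mean at most $K_iP(Y_i)$, and with probability at least $1/2$ it is at most $2K_iP(Y_i)$. In that case
$$K_iP'(Y_i)\le\eta K_i(Y_i|X_i)+4K_iP(Y_i).$$
Under $P'$, respondent $i$ is then linked to $X_i$ with probability at least $\eta m/(\eta m+4)\ge1/(1+\tau)>1-\tau$. Hence $(\beta(m)-2\delta)/2\le5\delta$. ∎

### 3.3 Create Simulated Reports

The simulator must sample from $KP$ with very small error, although it does not know $P$ or even which reports are likely. The algorithm in Figure 1 does this without estimating $KP$ accurately.

It creates copies $(y,u)$ of each report at random scales $u$. A copy has frequency about $KP(y)/u$. A noisy test keeps the frequent copies. Whatever the noise, a change of variable shows that the expected number of kept copies of $y$ is nearly proportional to $KP(y)$. One set of respondents can serve $m$ channels at once.

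Let $L=C\ln(nmZ)$, $\Lambda=3L^2$, $N=\lceil C'm^2\Lambda^2L/\varepsilon^2\rceil$ and $p=1/(1+e^{\varepsilon/2})$. Here $C'$ and then $C$ are chosen as sufficiently large constants.

> **Input:** an integer $m\ge1$ and channels $K_1,\dots,K_t$ with $t\le m$
>
> **Output:** one simulated report for each channel
>
> **Method:**
> 1. For each $i$ and $y$, let $U_i(y)=\max_xK_i(y|x)$. Draw a Poisson process of rate $\kappa=L/m$ on $(0,8mU_i(y)]$, and publish its points as triples $z=(i,y,u)$.
> 2. Put $v_x(z)=\min\{1,K_i(y|x)/u\}$ and $V_x=\sum_zv_x(z)$.
> 3. Recruit $2N$ respondents. Draw $N^*\sim\mathrm{Poisson}(N)$ and call the first $\min\{N^*,2N\}$ of them active.
> 4. An active respondent with record $x$ and $V_x\le\Lambda$ selects $z$ with probability $v_x(z)/\Lambda$, and selects nothing with the remaining probability. All other respondents select nothing.
> 5. Each respondent sends the indicator vector of her selection, flipping each bit independently with probability $p$.
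> 6. Keep $z$ if its coordinate receives at least $2Np+(1-2p)N/(4m\Lambda)$ ones.
> 7. For each $i$, output the $y$ of a uniformly random kept point $(i,y,u)$, or an arbitrary report if there is none.

**Fig. 1.** Algorithm: Sample a Batch of Reports

**Lemma 3.** *The algorithm is a one-round $\varepsilon$-LDP protocol with $O(m^2L^5/\varepsilon^2)$ respondents. For a population $P$, let $b_i$ be the probability that a respondent using $K_i$ is $m$-conspicuous. The output is within total variation distance $n^{-2}$ of a tuple of independent reports, whose $i$th entry is within distance $4b_i+n^{-2}$ of $K_iP$.*

*Proof.* Two indicator vectors differ in at most two bits, which gives privacy.

*An ideal experiment.* Put $f(z)=\sum_xP(x)v_x(z)$. Given the points, draw independent counts $N_z\sim\mathrm{Poisson}(Nf(z)/\Lambda)$ and cap each at $2N$. Let coordinate $z$ receive $\mathrm{Bin}(N_z,1-p)+\mathrm{Bin}(2N-N_z,p)$ ones, independently over $z$.

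With $N^*$ active respondents, the real selection counts are also independent Poisson variables. Their means omit only the records with $V_x>\Lambda$. So the two experiments can be coupled to differ with probability at most
$$\Pr[N^*>2N]+\frac N\Lambda\max_x\mathbb E\bigl[V_x\mathbf 1\{V_x>\Lambda\}\bigr].\tag{4}$$
By Jensen's inequality,
$$\mathbb EV_x=\kappa\sum_{i,y}K_i(y|x)\Bigl(1+\ln\frac{8mU_i(y)}{K_i(y|x)}\Bigr)\le L(1+\ln(8mZ))\le L^2.$$
Since $0\le v_x\le1$, the exponential formula for Poisson processes gives $\mathbb Ee^{V_x}\le e^{2L^2}$. Hence $\mathbb E[V_x\mathbf 1\{V_x>\Lambda\}]\le\Lambda e^{-\Lambda}e^{2L^2}=\Lambda e^{-L^2}$. So (4) is at most $n^{-2}$, and we work in the ideal experiment from now on.

*The kept points.* Each point is kept independently with probability $\Psi(f(z))$, where $\Psi$ is one nondecreasing function on $[0,\infty)$. We have $1-2p\ge\varepsilon/5$. Poisson tail bounds, Hoeffding's inequality and the choice of $N$ give
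$$\Psi(1/(8m))\le e^{-L},\qquad\Psi(1/(2m))\ge1-e^{-L}.$$
The kept points form Poisson processes that are independent over $i$ and $y$. So the outputs are independent.

Fix $i$ and omit it from the notation. Put $c_0=\int_0^{8m}\Psi(1/u)\,du$, which is at least $m$. For every $g>0$,
$$\int_0^{8mg}\Psi(g/u)\,du=c_0g.\tag{5}$$
The number of kept copies of $y$ is Poisson with mean $\kappa c_0a(y)$, where
$$a(y)=\frac1{c_0}\int_0^{8mU(y)}\Psi(f(y,u))\,du.$$
We compare $a$ with $\nu=KP$.

*Upper bound.* We have $f(y,u)\le\nu(y)/u$. Split the integral at $u=8m\nu(y)$ and apply (5). This gives
$$a(y)\le\nu(y)+8U(y)e^{-L}.$$

*Lower bound.* Let $G(y)=\sum_xP(x)K(y|x)\mathbf 1\{K(y|x)\le m\nu(y)\}$. Then $\sum_y(\nu(y)-G(y))=b$, and
$$f(y,u)\ge G(y)/\max\{u,m\nu(y)\}.$$
Suppose $G(y)\ge\nu(y)/2>0$. For $u\ge m\nu(y)$ we have $f(y,u)\ge G(y)/u$. For smaller $u$ we have $f(y,u)\ge1/(2m)$. In both cases $\Psi(f(y,u))\ge(1-e^{-L})\Psi(G(y)/u)$, so (5) gives $a(y)\ge(1-e^{-L})G(y)$. For all other $y$, we have $2G(y)-\nu(y)\le0$. Hence, for every $y$,
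$$a(y)\ge(1-e^{-L})\bigl(2G(y)-\nu(y)\bigr).$$

The two bounds give $\|a-\nu\|_1\le2b+9Ze^{-L}$.

If $\|a-\nu\|_1\le1/2$, the expected number of kept points is at least $L/2$. Given that one exists, the output has law $a/\sum_ya(y)$, which is within total variation distance $\|a-\nu\|_1$ of $\nu$. If $\|a-\nu\|_1>1/2$, the distance is trivially at most $2\|a-\nu\|_1$. In both cases the output is within $2\|a-\nu\|_1+e^{-L/2}\le4b+n^{-2}$ of $\nu$. ∎

*Proof of Theorem 1.* Take $m=O(B)$ from Lemma 1 or Lemma 2, rounded up to an integer. The simulator draws the coins of the given protocol. In each round, it computes the channels from the simulated transcript, divides them into batches of at most $m$, and runs Figure 1 on all batches in parallel with fresh respondents. There are at most $\min\{n,\,n/m+r\}$ batches in total, and $L=O(\ln(nZ))$. This gives the stated number of respondents.

Replacing each batch by the independent reports of Lemma 3 costs at most $1/n$ in total variation. Couple the result with a real run, one report at a time. While the transcripts agree, a maximal coupling makes report $i$ differ with conditional probability at most $4b_i+n^{-2}$. Here $b_i$ is the conditional probability that real respondent $i$ is $m$-conspicuous.

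Let $F_i$ be the event that no real respondent before $i$ is $m$-conspicuous. Then $\sum_i\mathbb E[\mathbf 1_{F_i}b_i]=\beta(m)$. So the transcripts differ with probability at most
$$\beta(m)+\sum_i\mathbb E\bigl[\mathbf 1_{F_i}(4b_i+n^{-2})\bigr]\le5\beta(m)+1/n.$$
Lemmas 1 and 2 give the stated errors. ∎

## 4 Comparison of Methods

We now prove Theorem 2 and compare collection with publishing. In Sections 4.1 and 4.2, $n$ is large and $\ln^6n\le k\le n$. Let $\lambda=\lceil C\ln n\rceil$ for a sufficiently large absolute constant $C$. Let $M_j$ be the largest power of two not exceeding $B_j/\lambda^4$. Put
$$q=\min\{r,\lfloor\ln n\rfloor\},\qquad M=M_q.$$
Then $B_q\ge B_r/2$, so $M=\Omega(B_r/\lambda^4)$. Also, every $M_j$ is at least $16\lambda$.

### 4.1 Protection against Distribution Attack

A *question* is a function $f:\mathcal X\to[M]$. A *blurred answer* from a respondent with record $X$ is $f(X)$ with probability $1/2$, and is uniform on $[M]$ otherwise. The next lemma shows that $q-1$ rounds of testing make arbitrary questions safe.

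**Lemma 4.** *Consider a procedure that obtains at most $n/2$ blurred answers from distinct respondents in $r_0$ adaptive rounds. There is a $(\tau,n^{-9})$-safe generalization protocol with $n$ respondents, $q-1+r_0$ rounds and $Z\le n$ that either aborts or runs this procedure. If $\max_xP(x)\le1/n$, it aborts with probability at most $n^{-2}$.*

*Proof.* We use two Chernoff bounds for a sum $S$ of independent terms in $[0,c]$. First, $\Pr[S\le\mathbb ES/2]\le\exp(-\mathbb ES/(8c))$. Second, $\Pr[S\ge t]\le2^{-t/c}$ for $t\ge6\,\mathbb ES$.

The server publishes a uniformly random map $h$ from $\mathcal X$ to $n^2$ buckets. Let $\omega$ be the largest probability of a bucket, so that $\omega\ge\max_xP(x)$. Put $\mu_j=\lambda^3/B_j$, and note that $\mu_{j+1}\le\mu_j\le1/(\lambda M_j)$. For $k$-diverse $P$, we have $\omega\le\mu_1$ except with probability $n^22^{-\lambda^3}$. If $\max_xP(x)\le1/n$, then $\omega\le\lambda/n$ except with probability $n^22^{-\lambda}$.

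*Test rounds.* Each round $j<q$ uses $n_0=\lfloor n/\lambda\rfloor$ respondents, for a total of at most $n/2$. Respondent $i$ receives a fresh, public, uniformly random map $g_i$ from buckets to $[M_j]$. She reports her cell under $g_i\circ h$.

The *score* of a bucket $z$ is the number of these respondents with $g_i(h(X_i))=g_i(z)$. The server aborts if some score is at least $n_0(1/M_j+\mu_{j+1}/4)$. Respondents who come after an abort, or who are not needed, report the whole set $\mathcal X$.

Given $h$, the score of a bucket of probability $w$ is binomial with success probability $1/M_j+(1-1/M_j)w$. This is at least $1/M_j+\mu_{j+1}/2$ if $w>\mu_{j+1}$. It is at most $1/M_j+\mu_{j+1}/8$ if $w\le\lambda/n$. In either case, the score falls on the wrong side of the threshold with probability at most $\exp(-\Omega(n_0M_j\mu_{j+1}^2))$. This is $\exp(-\Omega(\lambda))$, since
$$n_0M_j\mu_{j+1}^2\ge\frac n{2\lambda}\cdot\frac{B_j}{2\lambda^4}\cdot\frac{\lambda^6}{nB_j}=\frac\lambda4.$$
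A union bound over buckets and rounds proves the claim about aborting.

*Question rounds.* To ask $f$, the server publishes a fresh random map $g$. Independently for each $x$, the value $g(x)$ is $f(x)$ with probability $1/2$ and is uniform otherwise. The respondent reports her cell under $g$. Its label is distributed as a blurred answer.

*Safety.* Say that the partitions of test round $j$ have level $j$, and those of the question rounds have level $q$. Suppose a partition of some level $j$ is used although $\omega>\mu_j$. Let $j^*$ be the least index with $\omega>\mu_{j^*}$, which is determined by $h$. Then either $j^*=1$, or round $j^*-1$ missed the heaviest bucket. This has probability $\exp(-\Omega(\lambda))$.

Now suppose $\omega\le\mu_j$. The probability of any one cell of a fresh level-$j$ partition is a sum of independent terms in $[0,\mu_j]$. Its mean is at least $1/(2M_j)\ge\lambda\mu_j/2$. So it is at least $\lambda\mu_j/4$ except with probability $\exp(-\lambda/16)$. There are at most $n^2$ cells in all. If every one satisfies this bound, all linking probabilities are at most $\max\{4/\lambda,1/k\}\le1-\tau$. For large $C$, the total failure probability is at most $n^{-9}$. ∎

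### 4.2 Utility of Collected Data

Both lower bounds use the following fact. If $K$ is $\varepsilon$-LDP and $KP(y)>0$, then $\varphi(x)=K(y|x)/KP(y)$ has mean $1$ under $P$, and
$$|\varphi-1|\le e^\varepsilon-1\le2\varepsilon,\qquad\operatorname{Var}_P\varphi\le(e^\varepsilon-1)^2\le3\varepsilon^2.\tag{6}$$

**Few rounds.** In the *parity task*, $\mathcal X=\mathbb F_2^d$ with $d\ge2$. The population $P_c$ is uniform on $\{x:\langle c,x\rangle=0\}$ for an unknown $c\ne0$. The correct answer is $c$.

**Lemma 5.** *An $\varepsilon$-LDP protocol that solves the parity task with probability at least $1/2$ has $\Omega(2^d/\varepsilon^2)$ respondents.*

*Proof.* Let $P_0$ be uniform on $\mathbb F_2^d$. The density of $P_c$ with respect to $P_0$ is $1+\chi_c$, where the characters $\chi_c(x)=(-1)^{\langle c,x\rangle}$ are orthonormal. Let $\varphi_y=K(y|\cdot)/KP_0(y)$. Bounding KL divergence by $\chi^2$ divergence, and using Bessel's inequality and (6), we get
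$$\sum_{c\ne0}\mathrm{KL}(KP_0\|KP_c)\le e^\varepsilon\sum_yKP_0(y)\sum_{c\ne0}(\mathbb E_{P_0}\varphi_y\chi_c)^2\le9\varepsilon^2.$$
Suppose there are $N$ respondents. By the chain rule, the divergence of the transcript under $P_0$ from that under $P_c$ is at most $9N\varepsilon^2/(2^d-1)$ on average over $c$. By Pinsker's inequality, the average success probability is at most
$$\frac1{2^d-1}+\sqrt{\frac{9N\varepsilon^2}{2(2^d-1)}}.\qquad∎$$

*Proof of Theorem 2 for $r\le2\ln n$.* Write $M=2^\ell$. Take the largest $d$ with $2^{d-\ell+1}\lambda\le n/2$. Then $nM/(8\lambda)<2^d\le n^2$. In particular, $\max_xP_c(x)\le1/n$.

Write $x=(x',x'')$, where $x'$ has $\ell-1$ bits. For each $w\in\mathbb F_2^{d-\ell+1}$, ask $\lambda$ respondents the question $f_w(x)=(x',\langle w,x''\rangle)$.

To test a nonzero candidate $(c',w)$, compute $\langle c',y'\rangle+y''$ for each blurred answer $(y',y'')$ to $f_w$. This is zero with probability $3/4$ if the candidate is $c$, and with probability $1/2$ otherwise. By Hoeffding's inequality and a union bound, the threshold $5/8$ identifies $c$ except with probability $n^{-2}$. Lemma 4 with $r_0=1$ gives (a).

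By Lemma 5, LDP needs $\Omega(nB_r/(\varepsilon^2\lambda^5))$ respondents. Since $rB_r^2\le2nB_r\ln n$, this gives (b). ∎

**Many rounds.** Let $r>2\ln n$. Then $B_r\ge n/2$ and $M=\Theta(n/\lambda^4)$. Put
$$s=\lambda,\qquad D=\min\{\lfloor r/2\rfloor,\lfloor n/(2s)\rfloor\}=\Omega(r/\lambda).$$
Identify $[M]$ with $[M/2]\times\{\pm1\}$.

The *path task* uses a tree of depth $D$ in which each internal node has $M^s$ children. A record has $s$ attributes $(v,1),\dots,(v,s)$ for each internal node $v$, each with values in $[M]$. We write $x_v$ for this block of attributes. A population $P_\theta$ is specified by signs $\theta_{v,a,j}=\pm1$. All attributes are independent, and attribute $(v,a)$ takes the value $(j,\sigma)$ with probability $(1+\sigma\theta_{v,a,j}/2)/M$. Thus $\max_xP_\theta(x)\le1/n$.

The edges leaving $v$ are indexed by the tuples $y=((j_a,\sigma_a))_{a\le s}$. The edge $e=(v,y)$ *reads* the $s$ signs $\theta_{v,a,j_a}$. It is *good* if
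$$\sum_a\sigma_a\theta_{v,a,j_a}\ge s/8,$$
that is, if a clear majority of its values are frequent. A correct answer is any path of good edges from the root to a leaf.

**Lemma 6.** *Let $w=\lfloor M^2/(128\varepsilon^2s^4)\rfloor$. For uniformly random $\theta$, an $\varepsilon$-LDP protocol with $N\le Dw$ respondents solves the path task with probability $o(1)$.*

*Proof.* We may assume $N=Dw$, so $1\le N\le n^5$. For respondent $t$, let $\varphi_t(x)=K_t(Y_t|x)/K_tP_\theta(Y_t)$. Norms and the operator $\mathbb E_\theta$ refer to a fresh record $x\sim P_\theta$, with the transcript held fixed. For distinct internal nodes $u,v$, put
$$\varphi_{t,v}=\mathbb E_\theta[\varphi_t|x_v]-1,\qquad\varphi_{t,uv}=\mathbb E_\theta[\varphi_t|x_u,x_v]-\varphi_{t,u}-\varphi_{t,v}-1.$$
The blocks are independent, so these are orthogonal components of $\varphi_t-1$. By (6),
$$\sum_v\|\varphi_{t,v}\|_2^2+\sum_{\{u,v\}}\|\varphi_{t,uv}\|_2^2\le3.\tag{7}$$

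Let $\zeta=n^{-6}$. Say that $v$ is *probed* at time $t$ if $\|\varphi_{t,v}\|_2>\zeta$. Say that a node is *touched* at time $t$ if it is probed then, or if $t=N$ and it lies on the output path. We show that a good edge cannot be followed until $w$ steps after its upper endpoint is first probed.

An *$e$-variant* of $\theta$, for $e=(v,y)$, is any $\theta'$ that agrees with $\theta$ outside the signs read by $e$. This includes $\theta$ itself. The density $\rho=P_{\theta'}/P_\theta$ depends only on $x_v$, and
$$\mathbb E_\theta|\rho-1|\le2s/M,\qquad\|\rho-1\|_2^2\le\bigl(1+8/(3M)\bigr)^s-1\le1.$$
Put
$$\Delta_t=\frac{K_tP_{\theta'}(Y_t)}{K_tP_\theta(Y_t)}-1=\mathbb E_\theta[\varphi_{t,v}(\rho-1)].$$
For fixed $\theta$ and $\theta'$, the $\Delta_t$ are martingale differences, and
$$|\Delta_t|\le\min\{\|\varphi_{t,v}\|_2,\ 4\varepsilon s/M\}.\tag{8}$$

*Step 1: the signs of an edge are learned slowly.* Let $S_v$ be the first time $v$ is probed, or $\infty$ if there is none. Given $\theta$, this is a stopping time. We claim that, with probability $1-o(1)$,
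$$\Bigl|\sum_{t'\le t}\ln(1+\Delta_{t'})\Bigr|\le1\tag{9}$$
for all edges $e=(v,y)$, all $e$-variants, and all $t\le\min\{N,S_v+w\}$.

By (8), the terms up to and including time $S_v$ contribute $O(N\zeta+s/M)=o(1)$. This settles the nodes that are never probed. Over the next $w$ steps, $\sum\Delta_t^2\le1/(8s^2)$, so replacing $\ln(1+\Delta_t)$ by $\Delta_t$ costs $o(1)$. Condition on the history up to $S_v$. By the maximal form of Azuma's inequality, a partial sum of these $w$ differences exceeds $1/2$ in absolute value with probability at most
$$2\exp\bigl(-M^2/(128w\varepsilon^2s^2)\bigr)\le2\exp(-s^2).$$
By (7), $\sum_v\Pr[S_v\le N]\le3N/\zeta^2\le3n^{17}$. Each node has $M^s$ outgoing edges, and each edge has $2^s$ variants. So (9) fails with probability at most $6n^{17}(2n)^s\exp(-s^2)=o(1)$.

*Step 2: an edge that is followed before it is learned is not good.* A node is *below* $e$ if it lies in the subtree rooted at the lower endpoint of $e$. Define two events.

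- $A_{e,t}$: for some $e$-variant $\theta'$, a node below $e$ is touched at time $t$, when the definitions are applied to the actual transcript with $\theta'$ in place of $\theta$.
- $C_{e,t}$: the likelihoods of the first $t$ reports under any two $e$-variants are within a factor of $9$.

Both events are determined by the coins, the first $t$ reports, and the signs not read by $e$. Given this information, on $C_{e,t}$, the law of the signs read by $e$ is at most $9$ times the uniform law. Hoeffding's inequality therefore gives
$$\Pr[e\text{ is good},\,A_{e,t},\,C_{e,t}]\le9\exp(-s/128)\Pr[A_{e,t}].\tag{10}$$

We next count the pairs $(e,t)$ for which $A_{e,t}$ holds. Let $u$ be an internal node below $e=(v,y)$. The block $x_u$ has the same law under $\theta$ and an $e$-variant $\theta'$. The component at $u$ computed with $\theta'$ is
$$\frac{\varphi_{t,u}+\mathbb E_\theta[(\rho-1)\varphi_{t,uv}\mid x_u]}{1+\Delta_t}.$$
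Its norm is at most $2(\|\varphi_{t,u}\|_2+\|\varphi_{t,uv}\|_2)$. So if $u$ is probed under $\theta'$, then $u$ appears in a component of (7) with norm above $\zeta/4$.

For each $t$, at most $96/\zeta^2$ nodes appear in such components. The output path adds $D+1$ nodes, and each node is below at most $D$ edges. Hence, in every run, $A_{e,t}$ holds for at most
$$ND(96/\zeta^2+D+1)=O(n^{18})$$
pairs. Sum (10) over all pairs. For large $C$, with probability $1-o(1)$, no good edge $e$ satisfies both $A_{e,t}$ and $C_{e,t}$ for any $t$.

*Step 3: each level takes more than $w$ respondents.* Assume the conclusions of Steps 1 and 2, and suppose that the output path $v_0,\dots,v_D$ is correct. Let $T_j$ be the first time a node in the subtree rooted at $v_j$ is touched. Then $1\le T_0\le\dots\le T_D\le N$, and $T_j\le S_{v_j}$ for $j<D$.

The edge $e$ from $v_j$ to $v_{j+1}$ is good and satisfies $A_{e,T_{j+1}}$. If $T_{j+1}\le T_j+w$, then (9) also gives $C_{e,T_{j+1}}$, contrary to Step 2. So $T_{j+1}>T_j+w$ for every $j<D$. Thus $N>Dw$, a contradiction. ∎

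*Proof of Theorem 2 for $r>2\ln n$.* Start at the root. At node $v$, ask one respondent for each of the $s$ attributes of $v$, and follow the edge formed by the blurred answers. The terms $\sigma_a\theta_{v,a,j_a}$ are independent with mean $1/4$. So the edge is good except with probability $\exp(-s/128)$, and the whole path is correct except with probability $n^{-2}$. This uses $Ds\le n/2$ answers in $D$ rounds, and $q-1+D\le r$. Lemma 4 gives (a).

By Lemma 6, LDP needs more than $Dw=\Omega(rn^2/(\varepsilon^2\lambda^{13}))$ respondents. Since $nB_r+rB_r^2\le2rn^2$, this gives (b). ∎

### 4.3 Collection versus Publishing

A publisher sees all the records and releases a randomized output. Linking probabilities are now posteriors given that output.

**Corollary 2.** *Let $d$ be large and $3/(1-\tau)\le k\le2^{d/6}$. A publisher can solve the parity task with probability $3/4$ from $O(d)$ records, without ever exposing a respondent on any $k$-diverse population. There is a constant $\delta_0>0$ such that every $(\tau,\delta_0)$-safe collection protocol with this success probability has $\Omega(2^{d/5}/d)$ respondents.*

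*Proof.* The publisher uses the exponential mechanism [18], as in [10]. The score of a nonzero vector is the number of records orthogonal to it. The vector is released with probability proportional to $\exp(\mathrm{score}/2)$. Take $n$ to be a large constant multiple of $d$. The true vector has score $n$, and with high probability all others have score at most $3n/4$. So the true vector is released with probability at least $3/4$. Changing one record changes each output probability by a factor of at most $e$. Linking probabilities are therefore at most $e/k\le1-\tau$.

Now consider a collection protocol with $n\le2^d$ respondents. Choose $\delta_0$ so that the error in Theorem 1(c) is at most $1/4$. Pad the protocol to $n'=\max\{n,k,\lceil1/\delta_0\rceil\}$ respondents. Since $Z\le2^d$, we obtain a $1$-LDP protocol with $O((n'd)^5)$ respondents and success probability at least $1/2$. Lemma 5 gives $n'=\Omega(2^{d/5}/d)$. For large $d$, this forces $n'=n$. ∎

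## 5 Conclusions

We have compared protection against the distribution attack with local differential privacy, for independent, wholly sensitive records and attributable reports. When protection may fail with probability $n^{-9}$, an $r$-round safe protocol is worth at most about $(nB_r+rB_r^2)/\varepsilon^2$ randomized responses. Generalization attains this bound up to polylogarithmic factors when $k\ge\ln^6n$.

So the feedback proposed in [1] has a provable benefit. For polylogarithmic $k$, the possible gain grows from polylogarithmic with one round to cubic with $n$ rounds. The gain remains polynomial, and it does not close the exponential gap to trusted publishing.

Three questions remain open. The first is the optimal exponent for constant $\delta$. The second is whether the term $rB_r^2$ is needed when records have polylogarithmic length. The third is what happens when respondents have many different quasi-identifier values.
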